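# Minimax Rates for No-Regret Dynamics in Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust policy can be trained by repeatedly asking an adversary for the worst environment. We determine how fast this process can converge for general uncertainty sets. Let there be $S$ states and $A$ actions, let $H$ be the effective horizon, and let all transition densities be at most $C$ relative to some reference distribution. The choice $C=S$ is always valid. For every compact uncertainty set, $T$ worst-case environments suffice to find a mixture of policies whose normalized suboptimality is, up to logarithmic factors,
$$\min\Big\{1,\ \sqrt{\frac{CH}{T}},\ \frac{\sqrt{SA\cdot CH}}{T},\ \frac{SA}{T}\Big\}.$$
We prove a matching lower bound, even for convex uncertainty sets, whenever $C$ and $H$ are at least logarithmic in $T$. The upper bounds come from regularizing a mixture by the entropy of its actions at random states. We also give a method that returns a single stationary policy and uses no optimization oracle over policies.

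## 1 Introduction

A policy that is optimal for one model of the environment may do badly in a slightly different one. Robust Markov Decision Processes (MDPs) guard against this by scoring a policy on the worst kernel in an uncertainty set. Dynamic programming handles rectangular sets (Iyengar, 2005; Nilim & El Ghaoui, 2005; Wiesemann et al., 2013). It generally fails once the uncertainty is coupled across states.

Guha (2024) proposed to treat general sets through a repeated game between a policy player and an environment player. The main theorem of that paper pairs Follow the Perturbed Leader (FTPL) with Best-Response. For convex uncertainty sets, it states that the uniform mixture of the iterates has expected suboptimality at most
$$\frac{2(SA)^{3/2}D_\pi L_\pi}{\sqrt T}+\text{oracle errors},\tag{1}$$
where $D_\pi$ is the diameter of the policy set and $L_\pi$ is a Lipschitz constant. We ask whether the dimension factor and the square root are necessary.

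Neither is, and we find the optimal tradeoff between them. Our starting point is that an environment sees very little of a policy. A whole trajectory can be simulated from the policy's actions at about $CH$ random states, and these states can be drawn before the kernel is known. The policy player therefore only has to hedge over those actions.

**Contributions.**

1. We obtain the rate $\sqrt{CH\log A/(2T)}$, in which the number of states does not appear. The guarantee is deterministic and needs no convexity, rectangularity or gradient-dominance (Theorem 5.1).
2. A multiscale regularizer gives the rate $\tilde O(\min\{SA,\sqrt{SA\cdot CH}\}/T)$. In particular, $\tilde O(S\sqrt{AH}/T)$ is achievable for every uncertainty set (Theorem 5.3).
3. We show that these bounds together give the minimax rate in all five parameters, up to logarithms, for $T$ up to exponential in $\min\{C,H\}$ (Theorem 5.4).
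4. Using only worst-case evaluations of single policies, we find one $\varepsilon$-optimal stationary policy in time polynomial in $S$ when $C,H,A,\varepsilon$ are fixed (Theorem 6.1).

We also show that (1) cannot hold as stated, even with exact oracles (Proposition 4.1). None of our proofs relies on it.

## 2 Related Works

**Robust MDPs.** The closest work is Guha (2024), whose setting and performance criterion we keep. Robust policy evaluation is NP-hard for non-rectangular polytopes (Wiesemann et al., 2013), so methods for general sets usually assume a worst-case oracle. With such an oracle, Wang et al. (2023) and Li et al. (2023) state $O(\varepsilon^{-4})$ bounds for policy gradient methods. Kitamura et al. (2026) show that the subgradient dominance behind such bounds fails in general. They also prove that finding an $\varepsilon$-optimal stationary policy is NP-hard for finite uncertainty sets, at fixed discount and accuracy.

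**No-Regret Learning.** Chen et al. (2017) solve nonconvex robust problems by returning mixtures. Suggala & Netrapalli (2020a,b) analyze nonconvex FTPL and its optimistic version. Abbasi-Yadkori et al. (2013) and Liu et al. (2022) run exponential weights over policies against adversarial dynamics.

**Earlier Ideas That We Use.** Bounded transition densities are a classical assumption (Rust, 1997; Munos & Szepesvári, 2008). Our simulation lemma adapts the rejection-sampling coupling of smoothed online learning (Haghtalab et al., 2021; Block & Polyanskiy, 2023) to trajectories. Christiano (2014) regularizes only the local marginals on which payoffs depend.

Our faster algorithm combines version spaces (Littlestone, 1988) with entropy at several scales, an idea used by Bubeck et al. (2018). Doron-Arad et al. (2026) use a related potential, built from covering numbers, for realizable regression.

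Our lower bound uses string guessing (Braun et al., 2017). It also uses a gadget that makes fractional kernels unattractive to the adversary, in the spirit of Wiesemann et al. (2013).

## 3 Preliminaries

### 3.1 Notation

The state and action sets have sizes $S$ and $A\ge2$. Rewards are $R(s)\in[0,1]$, the initial distribution is $\mu$, the discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The uncertainty set $\mathcal W$ is a nonempty compact set of kernels $W(s'|s,a)$. We write $\Pi$ for the set of stationary randomized policies. The objective is the normalized Value Function
$$g(\pi,W)=(1-\gamma)V_W^\pi(\mu)=\mathbb E\,R(s_\tau)\in[0,1],$$
where $\tau$ is independent of the trajectory and $\mathbb P(\tau=h)=(1-\gamma)\gamma^h$ for $h\ge0$. To convert our bounds to unnormalized values, multiply them by $H$.

**Definition 3.1.** An *envelope* is a constant $C$ and a distribution $\nu$ on states such that
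$$\mu(s')\le C\nu(s')\quad\text{and}\quad W(s'|s,a)\le C\nu(s')\qquad\text{for all }W\in\mathcal W\text{ and all }s,a,s'.$$

This places no restriction on $\mathcal W$, since the uniform distribution works with $C=S$. The constant can be much smaller. For example, if $\mu$ and all rows of all kernels are convex combinations of $r$ fixed distributions, then $C=r$ works. For convex $\mathcal W$, the best envelope is found by $S^2A$ linear optimizations. We fix an envelope and put
$$m=CH,\qquad d=SA.$$

### 3.2 Robust Policies

A *mixture* $p$ is a probability measure on $\Pi$. It is executed by drawing one policy at the start and following it, so $g(p,W)=\int g(\pi,W)\,dp(\pi)$. Define
$$v^*=\max_{\pi\in\Pi}\min_{W\in\mathcal W}g(\pi,W),\qquad \operatorname{Gap}(p)=v^*-\min_{W\in\mathcal W}g(p,W).$$
For the uniform mixture of the iterates, this is the quantity in (1), up to normalization.

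## 4 No-Regret Dynamics

### 4.1 The General Framework

The policy player knows $R,\mu,\gamma$ and the envelope. In round $t$ it announces a mixture $p_t$. The environment player answers with an $\alpha$-*Best-Response*, that is, a kernel $W_t\in\mathcal W$ with
$$g(p_t,W_t)\le\min_{W\in\mathcal W}g(p_t,W)+\alpha.$$
The policy player has no other access to $\mathcal W$. After at most $T$ rounds it outputs a mixture.

In Guha (2024), the environment responds to the policy that FTPL has actually drawn. The loss then depends on the current perturbation, and the regret bound for FTPL no longer applies.

**Proposition 4.1.** *There is a robust MDP with three states, two actions, uniform $\mu$ and convex $\mathcal W$ with the following property. Let FTPL, with exponential noise of mean $O(\sqrt T)$ and exact optimization, play against exact best responses to its realized policies. Then the uniform mixture of its iterates has expected gap at least $\gamma/18-o(1)$.*

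We therefore let the environment respond to the mixture. Finite lists of policies suffice for this (Remark 5.5). The environment then minimizes a sum of Value Functions, as it does in the FTPL+ method of Guha (2024).

### 4.2 Online Learning Toolbox

A *probe* of $\pi$ is a pair $(x,a)$ with $x\sim\nu$ and $a\sim\pi(\cdot|x)$. A *batch* is a sequence of $N$ independent probes, where
$$\mathbb P(N=n)=\frac1{m+1}\Big(\frac m{m+1}\Big)^n,\qquad n\ge0,$$
so that $\mathbb EN=m$. Let $P_p^k$ be the law obtained by drawing one $\pi\sim p$ and then $k$ independent batches from that policy. Let $u$ be the uniform distribution on $\Pi$. Our regularizer is the *probe entropy*
$$\Psi_k(p)=\mathrm{KL}(P_p^k\,\|\,P_u^k).$$

We need three facts. First, a single batch gives a bounded, unbiased estimate of the payoff against any kernel.

**Lemma 4.2.** *For each $W\in\mathcal W$ there is a function $f_W$ from batches to $[0,1]$ such that $g(p,W)=\mathbb E_{P_p^1}f_W$ for every mixture $p$.*

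Second, the regularizer has small range.

**Lemma 4.3.** *For all $p$ and $k$, we have $0\le\Psi_k(p)\le\min\{km\log A,\ d\log(1+km)\}$.*

Third, it satisfies a Pythagorean inequality of the type introduced by Csiszár (1975).

**Lemma 4.4.** *Let $\mathcal K\subseteq\Pi$ be nonempty and compact. Let $G(p)=\sum_jc_j\Psi_{k_j}(p)-\int\phi\,dp$, where the sum is finite, $c_j>0$, and $\phi$ is continuous. Then $G$ has a minimizer among mixtures supported on $\mathcal K$. For any such minimizer $p$ and any $p'$ supported on $\mathcal K$,*
$$G(p')-G(p)\ge\sum_jc_j\,\mathrm{KL}(P_{p'}^{k_j}\|P_p^{k_j}).$$

## 5 Convergence Rates

### 5.1 A Rate without the Number of States

We begin with Follow the Regularized Leader on a single batch.

> **Algorithm 1.** Set $\eta=\sqrt{8m\log A/T}$. For $t=1,\dots,T$, play
> $$p_t\in\arg\max_p\ \eta\sum_{i<t}g(p,W_i)-\Psi_1(p)$$
> and receive $W_t$. Output $\bar p=\frac1T\sum_tp_t$.

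**Theorem 5.1.** *For every sequence of kernels in $\mathcal W$ and every mixture $p$, Algorithm 1 satisfies*
$$\sum_{t=1}^T\big(g(p,W_t)-g(p_t,W_t)\big)\le\sqrt{\tfrac12\,mT\log A}.$$
*Against $\alpha$-Best-Response, it follows that*
$$\operatorname{Gap}(\bar p)\le\sqrt{\frac{CH\log A}{2T}}+\alpha.$$
*The same bound holds with $v^*$ replaced by the robust value of the best mixture.*

### 5.2 Faster Rates

An optimal policy earns at least $v^*$ against each kernel, and not just on average. We may thus guess a level $v$ and discard every policy that falls below it. Which mixture of the survivors we play determines the dimension factor.

A shortfall of $2^{-j}$ can be detected from about $4^j$ batches. This suggests, for $T\ge8$, the regularizer
$$\Psi=\sum_{j=1}^J2^{-j}\Psi_{k_j},\qquad J=\lceil\log_2T\rceil,\qquad k_j=2J\,4^j.$$
Its divergence bounds the shortfall linearly, whereas Pinsker's inequality loses a square root.

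**Lemma 5.2.** *Let $v\in[0,1]$ and $W\in\mathcal W$, and let $p'$ be supported on $\{\pi:g(\pi,W)\ge v\}$. Then every mixture $p$ satisfies*
$$v-g(p,W)\le2\sum_{j=1}^J2^{-j}\,\mathrm{KL}(P_{p'}^{k_j}\|P_p^{k_j})+\frac3T.$$

> **Algorithm 2.** Set $v_-=0$, $v_+=1$ and $n=\lfloor T/J\rfloor$. Repeat the following phase $J$ times.
>
> 1. Put $v=(v_-+v_+)/2$ and $\mathcal K_1=\Pi$.
> 2. For $t=1,\dots,n$, play a minimizer $p_t$ of $\Psi$ among mixtures supported on $\mathcal K_t$. Receive $W_t$ and put $\mathcal K_{t+1}=\{\pi\in\mathcal K_t:g(\pi,W_t)\ge v\}$. Leave the loop if this set is empty.
> 3. If the set became empty, put $v_+=v$. Otherwise put $v_-=v$.
>
> Output the mixture $\hat p$ with the largest observed payoff $g(p_t,W_t)$ over all phases.

**Theorem 5.3.** *For $T\ge8$, Algorithm 2 uses at most $T$ rounds, and*
$$\operatorname{Gap}(\hat p)\le O\!\left(\frac{\log^2(mT)}{T}\,\min\big\{d,\ \sqrt{dm\log A}\big\}\right)+\alpha.$$

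### 5.3 Overall Convergence Rates

We can now state the main theorem. Define
$$\operatorname{Rate}(T)=\min\Big\{1,\ \sqrt{\frac{CH}T},\ \frac{\sqrt{SA\cdot CH}}T,\ \frac{SA}T\Big\}.$$

**Theorem 5.4.** *There are absolute constants $c_1,c_2>0$ such that the following hold.*

1. *There is a deterministic $T$-round algorithm that, for every compact $\mathcal W$ with envelope constant $C$, outputs a mixture with gap at most*
$$c_1\log^2(2CHT)\sqrt{\log A}\cdot\operatorname{Rate}(T)+\alpha.$$
2. *Let $\ell=\log_2(128T)$, and suppose that $H\ge\ell$ and $10\ell\le C\le S$. For every randomized $T$-round algorithm, there is an instance with these parameters, a convex polytope $\mathcal W$ and exact best responses such that, with probability at least $1/2$, the output has gap at least*
$$c_2\,\ell^{-3/2}\operatorname{Rate}(T).$$

When $CH\le SA$, the optimal rate thus changes at $T\approx SA$. Before that point it is $\sqrt{CH/T}$, and afterwards it is $\sqrt{SA\cdot CH}/T$.

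**Remark 5.5.** For $\zeta\le1/2$, each $p_t$ may be replaced by a uniform mixture of $O(S^2A\,\zeta^{-2}\log(H/\zeta))$ policies. This adds at most $\zeta$ to the gaps in Theorems 5.1 and 5.3.

### 5.4 Comparison to Existing Rates and Algorithms

The table lists normalized gaps after $T$ oracle calls, omitting logarithms. The first row evaluates (1) with $D_\pi=\sqrt{2S}$ and the generic bound $L_\pi\le H^2$. The next four rows are what existing methods give when transferred to this problem.

| Method | Gap |
|---|---|
| Guha (2024), as stated | $HS^2A^{3/2}/\sqrt T$ |
| Optimistic FTPL (Suggala & Netrapalli, 2020b) | $\mathrm{poly}(S,A,H)/\sqrt T$ |
| Exponential weights on a net of $\Pi$ (Abbasi-Yadkori et al., 2013) | $\sqrt{SA/T}$ |
| Exponential weights on time-dependent policies (Liu et al., 2022) | $\sqrt{SH/T}$ |
| Halving (Littlestone, 1988) on a net of $\Pi$ | $SA/T$ |
| **Theorem 5.4** | $\min\{\sqrt{CH/T},\ \sqrt{SA\cdot CH}/T,\ SA/T\}$ |

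We claim no novelty for the upper bound $SA/T$ alone. To our knowledge, the other two terms and the matching lower bound are new.

The gain is polynomial in two regimes. If $C$ and $H$ are bounded, constant accuracy takes $O(\log A)$ rounds, while every other bound in the table needs at least of order $S$. With no assumption on $\mathcal W$, accuracy $\varepsilon$ takes $\tilde O(S\sqrt{AH}/\varepsilon)$ rounds. This improves on every other row by a factor of at least $\sqrt{A/H}$ when $A>H$ and $\varepsilon\le\sqrt{H/A}$.

## 6 Removing the Optimization Oracle

Algorithms 1 and 2 solve a large convex program in each round. We now trade rounds for explicit updates. In this section the environment responds to a single policy, exactly as in Guha (2024).

We run exponential weights at each state, following Even-Dar et al. (2009). The right step size at a state depends on how often the optimal policy visits it under $W_t$. This is unknown, but an unbiased estimate requires guessing only about $H$ of that policy's actions.

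> **Algorithm 3 (one run).** Set $n=\lceil32CH^2\varepsilon^{-2}\log A\rceil$ and $\eta=\sqrt{8\log A/(Cn)}$. Start from the uniform policy $\pi_1$. For $t=1,\dots,n$:
>
> 1. Obtain an $\alpha$-Best-Response $W_t$ to $\pi_t$. Compute the action-value function of $(\pi_t,W_t)$, and let $Q_t\in[0,1]^{S\times A}$ be $1-\gamma$ times this function.
> 2. Draw an independent copy $\tau_t$ of $\tau$. If $\tau_t=0$, put $q_t=\mu$. Otherwise simulate $\tau_t$ state-action pairs under $W_t$, starting from $\mu$ and using uniformly random actions. Put $q_t=W_t(\cdot|s,a)$ for the last pair $(s,a)$.
> 3. At each state with $\nu(s)>0$, set $\pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(\eta\,q_t(s)Q_t(s,a)/\nu(s)\big)$.

**Theorem 6.1.** *Let $\varepsilon,\delta\in(0,1/2]$ and $\alpha\le\varepsilon/8$. Run Algorithm 3 a total of $\lceil4A^{2nH}\log(1/\delta)\rceil$ times, and return the iterate $\hat\pi$ with the largest $g(\pi_t,W_t)$. With probability at least $1-\delta$,*
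$$\min_{W\in\mathcal W}g(\hat\pi,W)\ge v^*-\varepsilon.$$
*The number of oracle calls is $\exp\big(O(CH^3\varepsilon^{-2}\log^2A)\big)\log(1/\delta)$. Each is accompanied by $\mathrm{poly}(S,A,H)$ arithmetic operations in expectation.*

Since $C=S$ is always valid, the hardness result of Kitamura et al. (2026) excludes a running time polynomial in all parameters unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 7 Discussion and Limitations

We have determined, up to logarithms, how many worst-case environments are needed to solve a general robust MDP. The answer depends on the number $SA$ of policy parameters and on the number $CH$ of probes needed to simulate a trajectory. Convexity of the uncertainty set does not improve the worst case.

**Limitations.** Theorem 5.4 counts rounds, and we do not claim that its policy updates run in polynomial time. All our methods need a worst-case oracle, which is NP-hard to implement in general. Theorem 6.1 has explicit updates, but its cost is exponential in $C$, $H$ and $1/\varepsilon$. Sparse models such as grid worlds have $C$ of order $S$, so their rate is not dimension-free. Finally, the lower bound covers $T$ up to exponential in $\min\{C,H\}$, and says nothing about $T\to\infty$ for one fixed MDP.

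## A Proofs of Preliminary Results

### A.1 Proof of Proposition 4.1

Take a state $s_0$ with reward $0$ and two absorbing states with rewards $1$ and $0$. Under $W_\lambda$, for $\lambda\in[0,1]$, action 1 leads from $s_0$ to the rewarding state with probability $(1-\lambda)/2$. Action 2 does so with probability $\lambda$. The remaining mass goes to the other absorbing state. With $x=\pi(1|s_0)$,
$$g(\pi,W_\lambda)=\frac13+\frac\gamma3\Big(\frac{x(1-\lambda)}2+(1-x)\lambda\Big).$$
Thus $v^*=1/3+\gamma/9$, attained at $x=2/3$.

The FTPL objective is linear, so almost surely $x\in\{0,1\}$ in every round. The best response is then $\lambda=x$. After $n_1$ plays of action 1 and $n_2$ plays of action 2, the cumulative advantage of action 1 is a fixed positive multiple of $n_2/2-n_1$. Action 1 can therefore be chosen only if $n_1\le n_2/2+Z$, where $Z$ is a constant times the largest noise coordinate over all rounds. We have $\mathbb EZ=O(\sqrt T\log T)$.

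Applied to the last play of action 1, this shows that the action is played at most $T/3+Z+1$ times. Against $W_0$, the uniform mixture then earns at most $1/3+\gamma/18+o(1)$ in expectation. ∎

### A.2 Proof of Lemma 4.2

Read the batch in order while keeping a distribution $q$, initially $\mu$. Accept a probe $(x,a)$ with probability $\gamma q(x)/(C\nu(x))$, which is at most $1$. On acceptance, replace $q$ by $W(\cdot|x,a)$. When the batch ends, output $\sum_sq(s)R(s)$. Let $f_W$ be the expected output given the batch. This function does not depend on the policy.

Suppose the batch comes from $\pi$. Its length is memoryless, so at each step it ends with probability $1/(m+1)$, and $(x,a)$ is accepted with probability
$$\frac m{m+1}\cdot\frac\gamma C\,q(x)\pi(a|x)=\frac{\gamma H}{m+1}\,q(x)\pi(a|x).$$
Otherwise nothing changes. Since $1+\gamma H=H$, the next change is termination with probability $1-\gamma$, and acceptance of $(x,a)$ with probability $\gamma q(x)\pi(a|x)$.

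The accepted probes are therefore distributed as $(s_0,a_0),\dots,(s_{\tau-1},a_{\tau-1})$, and the final $q$ is the conditional law of $s_\tau$. The expected output is $g(\pi,W)$. Averaging over $\pi\sim p$ finishes the proof. ∎

### A.3 Proof of Lemma 4.3

This is the classical bound for Laplace's mixture. Fix a possible outcome $z$ of $k$ batches. Suppose it has $n$ probes, of which $n_s$ are at state $s$ and $n_{sa}$ equal $(s,a)$. Batch lengths and probe states have the same law under every policy. The Dirichlet integral gives
$$\frac{P_\pi^k(z)}{P_u^k(z)}=\prod_s\binom{n_s+A-1}{A-1}\left[\frac{n_s!}{\prod_an_{sa}!}\prod_a\pi(a|s)^{n_{sa}}\right].$$
Each bracket is a multinomial probability, hence at most $1$. The binomial coefficient counts the possible vectors $(n_{sa})_a$, so it is at most $\min\{A^{n_s},(1+n)^A\}$.

The ratio is thus at most $\min\{A^n,(1+n)^d\}$, and the same holds after averaging over $\pi\sim p$. Take logarithms and expectations, using $\mathbb En=km$ and Jensen's inequality. ∎

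### A.4 Proof of Lemma 4.4

The outcomes $z$ form a countable set, and each $P_p^k(z)$ is weakly continuous in $p$. Relative entropy is a sum of nonnegative lower semicontinuous terms $x\log(x/y)-x+y$. So $G$ is lower semicontinuous on the weakly compact set of mixtures on $\mathcal K$, and a minimizer exists.

Let $p$ be a minimizer and put $p_\lambda=(1-\lambda)p+\lambda p'$ for $\lambda\in(0,1)$. All values of $\Psi_k$ are finite by Lemma 4.3. Expanding the logarithms gives
$$(1-\lambda)\Psi_k(p)+\lambda\Psi_k(p')-\Psi_k(p_\lambda)=(1-\lambda)\mathrm{KL}(P_p^k\|P_{p_\lambda}^k)+\lambda\,\mathrm{KL}(P_{p'}^k\|P_{p_\lambda}^k).$$
Drop the first term on the right, sum with weights $c_j$, and use $G(p_\lambda)\ge G(p)$. After division by $\lambda$,
$$G(p')-G(p)\ge\sum_jc_j\,\mathrm{KL}(P_{p'}^{k_j}\|P_{p_\lambda}^{k_j}).$$
Let $\lambda\to0$ and use lower semicontinuity. ∎

## B Proofs for Convergence

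### B.1 Proof of Theorem 5.1

Let $F_t(p)=\eta\sum_{i<t}g(p,W_i)-\Psi_1(p)$ and $M_t=\max F_t=F_t(p_t)$, for $t\le T+1$. Put $x_t=g(p_{t+1},W_t)-g(p_t,W_t)$. Lemma 4.4, Pinsker's inequality and Lemma 4.2 give
$$F_t(p_{t+1})\le M_t-\mathrm{KL}(P^1_{p_{t+1}}\|P^1_{p_t})\le M_t-2x_t^2.$$
Hence
$$M_{t+1}\le M_t+\eta g(p_t,W_t)+\eta x_t-2x_t^2\le M_t+\eta g(p_t,W_t)+\eta^2/8.$$
We have $M_1=0$. By Lemma 4.3, $M_{T+1}\ge\eta\sum_tg(p,W_t)-m\log A$. The regret is therefore at most $m\log A/\eta+\eta T/8=\sqrt{mT\log A/2}$.

Against $\alpha$-Best-Response, every mixture $p$ satisfies
$$\min_Wg(\bar p,W)\ge\frac1T\sum_tg(p_t,W_t)-\alpha\ge\min_Wg(p,W)-\sqrt{\frac{m\log A}{2T}}-\alpha.\qquad∎$$

### B.2 Proof of Lemma 5.2

Put $\beta=2^{-J}\le\min\{1/8,1/T\}$ and $e_j=p\{\pi:g(\pi,W)\le v-2^{-j}\}$. Let $E_j$ be the event that the average of $f_W$ over $k_j$ batches is less than $v-2^{-j-1}$.

For a fixed policy, this average has mean $g(\pi,W)$. By Hoeffding's inequality, a deviation of $2^{-j-1}$ in a given direction has probability at most $\exp(-2k_j4^{-j-1})=e^{-J}\le\beta$. Thus
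$$P_{p'}^{k_j}(E_j)\le\beta,\qquad P_p^{k_j}(E_j)\ge(1-\beta)e_j.$$

Apply the variational inequality $\mathrm{KL}(P'\|P)\ge\mathbb E_{P'}h-\log\mathbb E_Pe^h$ with $h=-\mathbf 1_{E_j}$. Since $-\log(1-y)\ge y$,
$$\mathrm{KL}(P_{p'}^{k_j}\|P_p^{k_j})\ge(1-e^{-1})(1-\beta)e_j-\beta\ge e_j/2-\beta.\tag{2}$$

Every $y\le1$ satisfies $y\le\beta+\sum_{j=1}^J2^{-j}\mathbf 1\{y\ge2^{-j}\}$. Take $y=v-g(\pi,W)$ and integrate over $p$ to get $v-g(p,W)\le\beta+\sum_j2^{-j}e_j$. Substituting (2) proves the lemma. ∎

### B.3 Proof of Theorem 5.3

**The range of $\Psi$.** Let $B=\sup_p\Psi(p)$. Put $b_1=2Jm\log A$ and $b_2=d\log(1+2J4^Jm)$. By Lemma 4.3,
$$B\le\sum_{j=1}^J\min\{b_12^j,\ b_22^{-j}\}\le\min\{b_2,\ 4\sqrt{b_1b_2}\}.$$
For the second bound, split the sum at $2^j=\sqrt{b_2/b_1}$ into two geometric series. Since $4^J\le4T^2$, we obtain
$$B=O\big(\log(mT)\min\{d,\sqrt{dm\log A}\}\big).$$

**One phase.** If some $\mathcal K_t$ is empty, no policy has robust value at least $v$, so $v^*<v$.

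Otherwise, define $p_{n+1}$ as a minimizer of $\Psi$ on $\mathcal K_{n+1}$. For each $t\le n$, the mixture $p_{t+1}$ is supported on $\mathcal K_t$ and on $\{g(\cdot,W_t)\ge v\}$. Lemmas 5.2 and 4.4 give
$$v-g(p_t,W_t)\le2\big(\Psi(p_{t+1})-\Psi(p_t)\big)+3/T.$$
Summing over $t$ shows that some round has $g(p_t,W_t)\ge v-2B/n-3/T$.

**Bisection.** We always have $v^*\le v_+$. After $J$ phases, $v_-\ge v^*-1/T$. The largest observed payoff is at least $v_--2B/n-3/T$, which is trivial if $v_-=0$. The robust value of $\hat p$ is within $\alpha$ of its observed payoff. Since $n\ge T/(2J)$,
$$\operatorname{Gap}(\hat p)\le\frac{4JB+4}T+\alpha.\qquad∎$$

### B.4 Proof of Theorem 5.4(1) and Remark 5.5

For the theorem, run whichever of Algorithms 1 and 2 has the smaller bound, and note that the gap never exceeds $1$. For $T<8$ the claim holds by the choice of $c_1$.

For the remark, coupling two trajectories gives
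$$|g(\pi,W)-g(\pi,W')|\le H\max_{s,a}\|W(\cdot|s,a)-W'(\cdot|s,a)\|_1.$$
In this norm, $\mathcal W$ has a $\zeta/(4H)$-net of size $(O(H/\zeta))^{S^2A}$. Sample the stated number of policies from $p_t$. By Hoeffding's inequality and a union bound over the net, some sample has a uniform mixture whose payoff is within $\zeta$ of $g(p_t,W)$ for all $W\in\mathcal W$.

Play this mixture in place of $p_t$. The estimates on $g(p_t,W_t)$ in B.1 and B.3 hold for arbitrary $W_t\in\mathcal W$. The observed payoffs differ from these values by at most $\zeta$, which gives the claim. ∎

## C Proof of the Lower Bound

We prove Theorem 5.4(2). The instance has $K$ branches, of which only one is safe. Each branch hides $D$ random signs. The learner must uncover all signs of a branch before the oracle shows that the branch is unsafe. We first build a finite uncertainty set and then make it convex.

### C.1 The Construction

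Let $\lfloor x\rfloor_2$ be the largest power of two that is at most $x$. Define
$$T_0=\lfloor32T\rfloor_2,\qquad S_0=\min\{\lfloor S/2\rfloor_2,T_0\},\qquad A_0=\min\{\lfloor A/2\rfloor_2,T_0/S_0\},\qquad D=S_0A_0,$$
$$K=2^k=T_0/D,\qquad C_0=\min\{\lfloor C/2\rfloor_2,S_0\},\qquad M=\min\{C_0\lfloor H\rfloor_2,D\},\qquad n=D/M.$$
Apart from $k$, these are all integer powers of two, and $C_0\le M$. Moreover,
$$16T<KD\le32T,\qquad D\ge\min\{d/16,T\},\qquad M\ge\min\{m/8,D\}.\tag{3}$$
The last inequality is immediate if $C_0=\lfloor C/2\rfloor_2$. Otherwise $C\le S$ forces $C_0=S_0=T_0=D$, so $M=D$. Put
$$\delta=\big(2n\log(8D)\big)^{-1/2}\le1,\qquad\theta=\delta/4.$$

**States and actions.** There are $S_0$ data states, states $y_1,\dots,y_{k+1}$, and absorbing states *good*, *bad* and *neutral*. The reward is $1$ at good, $0$ at bad, and $1/2$ elsewhere. The process starts at $y_1$. Give each action a label $(c,\sigma)\in\{1,\dots,A_0\}\times\{\pm1\}$, using every label at least once. We call $\sigma$ the sign of the action.

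A *cell* is a pair $(s,c)$ with $s$ a data state, so there are $D$ cells. Split the data states into $C_0$ equal *groups*. Split the cells of each group into *blocks* of size $n$. For each block, fix an $n\times n$ Hadamard matrix $(h_i(x))$ whose rows and columns are indexed by the cells of that block.

**Kernels.** For each branch $j\in\{\pm1\}^k$ we define a kernel $W_{j,\bot}$, and a kernel $W_{j,i,\beta}$ for each cell $i$ and each $\beta\in\{\pm1\}$.

- In all of them, for $l\le k$, an action of sign $j_l$ leads from $y_l$ to $y_{l+1}$.
- Under $W_{j,\bot}$, state $y_{k+1}$ leads to bad with probability $\theta/2$.
- Under $W_{j,i,\beta}$, state $y_{k+1}$ leads to bad with probability $\theta$, and otherwise to a uniform state in the group of $i$. Suppose action $(c,\sigma)$ is taken at a state $s$ of that group. If $x=(s,c)$ is in the block of $i$, the next state is good when $\beta\sigma h_i(x)=1$ and bad otherwise. If $x$ is outside that block, the next state is again uniform in the group.

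All unspecified probability goes to neutral.

Let $w_j(\pi)$ be the probability that $\pi$ chooses sign $j_l$ at $y_l$ for every $l\le k$. Then $\sum_jw_j(\pi)=1$. Starting from a uniform state in the group of $i$, let $\chi$ be the number of steps up to and including the first hit of the block of $i$. Put $z_i(\pi)=\mathbb E[\gamma^\chi\sigma h_i(x)]$, where $x$ and $\sigma$ are taken at that hit, and the term is zero if there is no hit. Then
$$g(\pi,W_{j,i,\beta})=\frac12+\frac{\gamma^{k+1}}2\,w_j(\pi)\big((1-\theta)\beta z_i(\pi)-\theta\big),\qquad g(\pi,W_{j,\bot})=\frac12-\frac{\gamma^{k+1}\theta}4\,w_j(\pi).\tag{4}$$

Draw independent uniform signs $b_{j,i}$ and an independent uniform branch $j^*$. Define
$$\mathcal E^+=\{W_{j,i,b_{j,i}}\}_{j,i}\cup\{W_{j,\bot}\}_j,\qquad\mathcal E=\mathcal E^+\setminus\{W_{j^*,\bot}\}.$$
The finite uncertainty set is $\mathcal E$.

### C.2 A Good Policy Exists

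For a cell $x$, put $\xi(x)=\delta\sum_ib_{j^*,i}h_i(x)$, where $i$ ranges over the block of $x$. Hoeffding's inequality gives $\mathbb P(|\xi(x)|>1)\le1/(4D)$. So with probability at least $3/4$, we have $|\xi(x)|\le1$ for every cell.

On this event, define $\pi^\circ$ as follows. At $y_l$ it plays sign $j^*_l$. At a data state $s$ it picks $c$ uniformly and then a sign with mean $\xi(s,c)$.

Under $\pi^\circ$, each step in the group of $i$ hits the block of $i$ with probability $\rho=C_0/M\ge1-\gamma$. The cell that is hit is uniform in the block and independent of $\chi$. Orthogonality of the Hadamard rows gives
$$b_{j^*,i}\,z_i(\pi^\circ)=\delta\,\mathbb E\gamma^\chi=\frac{\delta\gamma\rho}{1-\gamma+\gamma\rho}\ge\frac{\delta\gamma}{1+\gamma}\ge\frac\delta3.$$
We have $(1-\theta)\delta/3\ge\theta$, and $w_j(\pi^\circ)=0$ for $j\ne j^*$. By (4), $\pi^\circ$ earns at least $1/2$ against every kernel in $\mathcal E$. Thus
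$$\mathbb P(v^*\ge1/2)\ge3/4.\tag{5}$$

### C.3 The Learner Falls Short

We specify an exact oracle. Given $p$, it scans all $K(2D+1)$ kernels in increasing order of $g(p,\cdot)$, breaking ties in a fixed way. It returns the first one that belongs to the uncertainty set.

First run the algorithm on $\mathcal E^+$, treating its output as one extra query. This run is independent of $j^*$. Every query $p$ has a branch with $w_j(p):=\int w_j\,dp\ge1/K$. By (4), every answer therefore has payoff at most $1/2-\Delta$, where
$$\Delta=\frac{\gamma^{k+1}\theta}{4K}.$$

Call $b_{j,i}$ *exposed* once one of $W_{j,i,\pm1}$ has been scanned. Given the algorithm's randomness and everything scanned so far, the unexposed signs are independent and uniform. Each new exposure thus ends the current scan with probability $1/2$. The expected number of exposed signs is at most $2(T+1)\le4T$.

Suppose that the answer to a query $p$ is $W_{j,\bot}$. Its payoff is below $1/2$, so $w_j(p)>0$. For every cell $i$, equation (4) gives
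$$\frac{g(p,W_{j,i,+1})+g(p,W_{j,i,-1})}2=\frac12-\frac{\gamma^{k+1}\theta}2\,w_j(p)<g(p,W_{j,\bot}).$$
At least one of these two kernels was therefore scanned before $W_{j,\bot}$. Hence all $D$ signs of branch $j$ are exposed.

It follows that the expected number of branches $j$ for which $W_{j,\bot}$ is ever returned is at most $4T/D<K/4$. By independence, $W_{j^*,\bot}$ is returned with probability at most $1/4$. When it is not returned, the run on $\mathcal E$ is identical, including the extra query. The output then has robust value at most $1/2-\Delta$ on $\mathcal E$.

Together with (5), this shows that the gap is at least $\Delta$ with probability at least $1/2$.

It remains to estimate $\Delta$. Since $k+1\le\ell\le H$, we have $\gamma^{k+1}\ge1/4$. Also $\log(8D)\le\ell$. Using (3),
$$\Delta=\frac{\gamma^{k+1}\delta}{16K}\ge\frac{\sqrt{MD}}{2048\sqrt{2\ell}\;T}\ge c\,\ell^{-1/2}\operatorname{Rate}(T)\tag{6}$$
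for an absolute constant $c>0$.

### C.4 Making the Set Convex

Let $L=\log_2(4T_0)\le\ell$. Give the $K(2D+1)\le2^L$ kernels distinct names $e\in\{0,1\}^L$. For each $l\le L$, add states $(l,*)$, $(l,0)$ and $(l,1)$ with reward $0$. Extend $W_e$ as follows.

- State $(l,*)$ leads to $(l,e_l)$.
- State $(l,e_l)$ leads to itself.
- State $(l,1-e_l)$ leads to good.

Put $\kappa=1/(1+4L)$. The new initial distribution has mass $\kappa$ at $y_1$ and mass $4\kappa$ at each $(l,*)$. The new objective $g'$ satisfies $g'(\pi,W_e)=\kappa\,g(\pi,W_e)$.

Consider a convex combination $W_\lambda=\sum_e\lambda_eW_e$. It can be simulated by drawing a fresh name from $\lambda$ at every transition. Let $r_l\le1/2$ be the probability under $\lambda$ of the less likely value of bit $l$. There is a name $e$ in the support of $\lambda$ with
$$1-\lambda_e\le\sum_lr_l.$$
Indeed, if the sum is below $1$, the string of majority bits works by a union bound. Otherwise any name in the support works.

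Let $\varphi(r)=\gamma r/(1-\gamma+\gamma r)$. This function is increasing and concave on $[0,\infty)$ with $\varphi(0)=0$, so it is subadditive.

A name other than $e$ is drawn during the first $\tau$ transitions with probability $\varphi(1-\lambda_e)$. The normalized value from $y_1$ is thus at least $g(\pi,W_e)-\varphi(1-\lambda_e)$.

From $(l,*)$, the process moves to the state of the majority bit with probability at least $1/2$. That state has normalized value $\varphi(r_l)$. The value from $(l,*)$ is thus at least $\gamma\varphi(r_l)/2\ge\varphi(r_l)/4$.

Combining the two estimates, every policy satisfies
$$g'(\pi,W_\lambda)\ge\kappa\Big(g(\pi,W_e)-\varphi(1-\lambda_e)+\sum_l\varphi(r_l)\Big)\ge g'(\pi,W_e).$$
The name $e$ depends only on $\lambda$, so this inequality also holds for mixtures. The oracle of C.3 is therefore exact for $\mathcal W=\operatorname{conv}\mathcal E$, and all gaps are multiplied by $\kappa\ge1/(5\ell)$.

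**Checking the parameters.** There are $k+4+3L\le5\ell\le C/2$ states other than data states, so there are at most $S$ states in total. Add unreachable states to make exactly $S$.

Any transition enters a given data state with probability at most $C_0/S_0$. Assign weight $C_0/S_0$ to each data state and weight $1$ to each of the $k+4+3L$ other states. These weights dominate $\mu$ and every kernel, and they sum to at most $C$. Normalizing them gives an envelope with constant $C$ that does not depend on $(b,j^*)$.

By averaging, some fixed $(b,j^*)$ forces a gap of at least $\kappa\Delta$ with probability at least $1/2$. Inequality (6) completes the proof. ∎

## D Proof of Theorem 6.1

Let $\pi^*$ attain $v^*$. Condition on all earlier runs, and let $\mathbb P$ be the law of the next run. Let $\mathbb P^*$ be its law when the actions in step 2 are drawn from $\pi^*$ instead.

Under $\mathbb P^*$, the conditional mean of $q_t$, given the past and $W_t$, is the law $\omega_t$ of $s_\tau$ under $(\pi^*,W_t)$. The Performance Difference Lemma (Kakade & Langford, 2002) states that
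$$g(\pi^*,W_t)-g(\pi_t,W_t)=H\sum_s\omega_t(s)\,\Lambda_t(s),\qquad\Lambda_t(s)=\big\langle\pi^*(\cdot|s)-\pi_t(\cdot|s),\,Q_t(s,\cdot)\big\rangle.$$

At a state $s$ with $\nu(s)>0$, the update is exponential weights with gains in $[0,q_t(s)/\nu(s)]$. Applying Hoeffding's lemma to each normalizing constant gives the standard pathwise bound
$$\sum_{t=1}^n\frac{q_t(s)}{\nu(s)}\Lambda_t(s)\le\frac{\log A}\eta+\frac\eta8\sum_{t=1}^n\frac{q_t(s)^2}{\nu(s)^2}.$$
Multiply by $\nu(s)$ and sum over $s$. Since $q_t\le C\nu$, we have $\sum_sq_t(s)^2/\nu(s)\le C$. Hence
$$\sum_{t,s}q_t(s)\Lambda_t(s)\le\frac{\log A}\eta+\frac{\eta Cn}8=\sqrt{\frac{Cn\log A}2}.$$
Taking expectations and using $g(\pi^*,W_t)\ge v^*$,
$$\mathbb E^*\Big[\frac1n\sum_t\big(v^*-g(\pi_t,W_t)\big)\Big]\le H\sqrt{\frac{C\log A}{2n}}\le\frac\varepsilon8.$$

Put $X=v^*+\alpha-\max_tg(\pi_t,W_t)$. The oracle guarantee gives $X\ge0$, and we have shown that $\mathbb E^*X\le\varepsilon/4$. Also $\mathbb E^*\sum_t\tau_t\le nH$. By Markov's inequality, the event
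$$E=\Big\{X\le\varepsilon\ \text{ and }\ \sum_t\tau_t\le2nH\Big\}$$
has $\mathbb P^*(E)\ge1/4$.

The likelihood ratio $d\mathbb P^*/d\mathbb P$ is the product of $A\,\pi^*(a|s)$ over all simulated pairs. On $E$ it is at most $A^{2nH}$, so $\mathbb P(E)\ge A^{-2nH}/4$. With probability at least $1-\delta$, the event $E$ therefore occurs in at least one run.

In that case the returned policy has observed payoff at least $v^*+\alpha-\varepsilon$, and hence robust value at least $v^*-\varepsilon$. Each run makes $n$ oracle calls, which gives the stated total. Each call is followed by one linear solve, one rollout of expected length at most $H$, and one update. ∎
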